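# Optimally Adaptive Discretization for Lipschitz Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits with knapsacks whose mean rewards and consumptions are Lipschitz on a $d$-dimensional context-action space. A grid fixed in advance gives regret $\tilde O(T^{1-1/(d+2)})$, and going beyond fixed grids is an open question from the paper that introduced bandits with knapsacks. We give an algorithm, ZoK, with regret $T^{1-1/(d_z+2)+o(1)}$, where $d_z\le d$ is a new zooming dimension. We then show that $d_z$ is the correct exponent instance by instance: under mild regularity, no algorithm attains a smaller exponent on small perturbations of a given instance, even if it is told the unperturbed one. The dimension is defined by minimizing over all *near-optimal* dual solutions. Using only optimal ones gives the wrong answer: we exhibit an instance whose unique optimal dual solution has zooming dimension $d$, while $d_z=0$ and the regret of ZoK is $\tilde O(\sqrt T)$.

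## 1 Introduction

Bandits with knapsacks (BwK) [Badanidiyuru et al., 2018] model sequential learning under budgets, as in pricing with limited inventory, procurement and advertising. Each action yields a random reward and uses up random amounts of several resources. The learner does not know the means of these quantities, and wants to collect as much reward as possible before the time or a resource runs out.

In many of these applications the actions and contexts range over continuous spaces. Let $d_{\mathcal S}$ and $d_{\mathcal A}$ be the dimensions of the context and action spaces, and let $d=d_{\mathcal S}+d_{\mathcal A}$. With Lipschitz means, regret bounds take the form $T^{1-1/d_{\rm eff}}$, and a fixed grid gives $d_{\rm eff}=d+2$. Without budgets, the zooming algorithm of Kleinberg et al. [2008] refines the grid only near good actions, and replaces $d$ by the dimension of the near-optimal set. With budgets, Badanidiyuru et al. [2018] use a grid fixed in advance, and raise the question of going beyond such grids (see their Section 1.4). To our knowledge, no zooming bound has been proved for BwK, with or without contexts.

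The usual proof shows that a cell is played only while its confidence width exceeds its suboptimality gap. Under budgets the optimum is a *distribution* over actions, optimism only compares whole distributions, and it is unclear what the gap of one action should be. Kar and Singh [2025] met a similar obstacle in average-reward reinforcement learning. They observed that the suboptimality of a policy is the average of pointwise gaps under its occupation measure, while optimism bounds the same quantity by the average cell diameter. An optimistic policy therefore puts mass on *key cells*, whose diameter is large compared with their gap. These can be counted in the underlying space, with no cover of the policy space. We use this idea to settle the zooming question for BwK.

### 1.1 Contributions

We propose ZoK (Zooming with Knapsacks) and prove that it attains $d_{\rm eff}=d_z+2$ (Theorem 4.2). We also prove a matching lower bound around each instance (Theorem 4.4). Three issues have to be resolved.

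1. *Counting without elimination.* The resource prices used by ZoK keep moving, so our analysis cannot rule out any single cell. We charge the plays outside key cells to the regret itself. This works for every dual solution at once, and needs no uniqueness, non-degeneracy or convergence of prices.

2. *Choosing the gap.* The natural gap is the Lagrangian gap at an optimal dual solution. Its zooming dimension can be $d$ when the true exponent corresponds to dimension $0$ (Proposition 5.1). At accuracy $\epsilon$ we instead use the most favorable $\epsilon$-optimal dual solution.

3. *A lower bound around an arbitrary instance.* Raising the reward of a small-gap action may barely help, because the budgets may forbid playing it often. We show that gaps measured at the *centroid* of the near-optimal prices identify perturbations that do raise the optimal value (Lemma A.2).

### 1.2 Past Works

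*<u>Lipschitz bandits</u>:* Zooming is due to Kleinberg et al. [2008]; see also Bubeck et al. [2011] and, for contexts, Slivkins [2014]. Their lower bounds hide a small bump among many near-optimal actions, and so does ours. Bachoc et al. [2021] and Potfer and Perchet [2026] give bounds tailored to a given function, for noiseless optimization and for bandits respectively. None of these works has budgets.

*<u>Bandits with knapsacks</u>:* With $n$ arms and budgets proportional to $T$, the optimal regret is $\tilde\Theta(\sqrt{nT})$ [Badanidiyuru et al., 2018, Agrawal and Devanur, 2014]. Contexts have been handled through policy classes [Badanidiyuru et al., 2014, Agrawal et al., 2016] and regression oracles [Han et al., 2023]. For Lipschitz means, these results give at best the worst-case value $d_{\rm eff}=d+2$. Besbes and Zeevi [2012] obtain $d_{\rm eff}=d+3$ for network pricing with Lipschitz demand. Faster rates in pricing rely on smoothness and concavity [Wang et al., 2014].

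*<u>Gap-dependent analyses</u>:* The closest work on BwK is by Sankararaman and Slivkins [2021], who use the Lagrangian gap at an optimal dual solution. They prove logarithmic regret for finitely many arms, one resource besides time, and a single optimal arm. Li et al. [2021] treat finite non-degenerate programs. Our Lemmas 4.1 and C.1 adapt the gap identity and the key cells of Kar and Singh [2025]. Absorbing a multiple of the regret into the left-hand side is the self-bounding technique [Zimmert and Seldin, 2021], which is related to clipping [Simchowitz and Jamieson, 2019]. The algorithm itself combines known parts, namely contextual zooming and the primal-dual scheme of Agrawal and Devanur [2016]. What is new is the dimension $d_z$ and the two bounds that characterize it.

## 2 Problem Setup

**Notation.** We write $\mu(f)=\int f\,d\mu$, $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $x\wedge x'=\min\{x,x'\}$. The all-ones vector is $\mathbf 1$. Distances between context-action pairs are in the sup norm.

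Let $\mathcal S=[0,1]^{d_{\mathcal S}}$ and $\mathcal A=[0,1]^{d_{\mathcal A}}$ with $d_{\mathcal A}\ge1$. The case $d_{\mathcal S}=0$ is BwK without contexts. There are $T$ rounds and $m\ge1$ resources, each with budget $bT$, where $b\in(0,1]$ is fixed.

In round $t$ the learner sees a context $s_t$, drawn independently from an unknown law $P$. It then skips the round or plays some $a_t\in\mathcal A$. Playing $z_t=(s_t,a_t)$ produces an observed reward $R_t\in[0,1]$ and consumption $C_t\in[0,1]^m$. Given the past, their joint law depends only on $z_t$, and their means are $r(z_t)$ and $c(z_t)$. In a skipped round, $R_t$, $C_t$ and every function of $z_t$ are taken to be zero. Once some resource has less than one unit left, all remaining rounds must be skipped. Hence $\sum_tC_t\le bT\mathbf 1$.

An *instance* consists of $P$ and the outcome laws, with $r$ and $c$ continuous.

**Assumption 2.1 (Lipschitz means).** The function $r$ and each coordinate of $c$ are $L$-Lipschitz, for a known $L\ge1$. We call such an instance $L$-Lipschitz.

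A *policy* is a measure $\pi$ on $\mathcal S\times\mathcal A$ whose context marginal satisfies $\pi_{\mathcal S}\le P$. It is *feasible* if $\pi(c)\le b\mathbf 1$. Let $J^\star$ be the maximum of $\pi(r)$ over feasible policies, which exists by weak compactness, and let $\Delta(\pi)=J^\star-\pi(r)$. We write $J^\star(f)$ for this maximum when $r$ is replaced by a continuous function $f$.

For any algorithm, the occupation measure $\bar\pi=\frac1T\sum_t\mathbb P(z_t\in\cdot)$ is a feasible policy. The regret is
$$\mathcal R(T):=TJ^\star-\mathbb E\sum_{t=1}^TR_t=T\Delta(\bar\pi)\ge0 .$$
The benchmark $TJ^\star$ exceeds the reward of the best algorithm that knows the instance by only $O(\sqrt T)$; see the remark after Lemma B.2.

For a price vector $\lambda\in\mathbb R^m_+$, put
$$h_\lambda(s)=\max_{a}\big(r(s,a)-\lambda\cdot c(s,a)\big)_+,\qquad D(\lambda)=b\|\lambda\|_1+P(h_\lambda).$$
Then $D(\lambda)$ is the maximum of $\pi(r)+\lambda\cdot(b\mathbf 1-\pi(c))$ over all policies. The zero policy satisfies the constraints strictly, so Lagrangian duality [Luenberger, 1969, Section 8.6] gives
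$$J^\star=\min_{\lambda\ge0}D(\lambda).\tag{1}$$

**Definition 2.2 (Certificates).** A certificate is a pair $y=(\lambda,h)$, where $\lambda\in\mathbb R^m_+$ and $h\ge h_\lambda$ is a bounded Borel function. Its gap function and its excess are
$$\operatorname{gap}_y(s,a)=h(s)+\lambda\cdot c(s,a)-r(s,a),\qquad \operatorname{ex}(y)=b\|\lambda\|_1+P(h)-J^\star .$$
We let $\mathcal Y_\epsilon=\{y:\operatorname{ex}(y)\le\epsilon\}$.

Certificates form a convex set. Both quantities above are nonnegative and affine in $y$.

**Zooming dimension.** The *cells of level $\ell\ge0$* are the $2^{\ell d}$ dyadic cubes of side $2^{-\ell}$. They are half-open, except at the upper boundary, so that they partition $\mathcal S\times\mathcal A$. We write $\rho(\zeta)$ for the side of a cell $\zeta$, and call its projection onto $\mathcal S$ a *context cell*.

Let $N_\ell(y)$ be the number of level-$\ell$ cells that contain a point with $\operatorname{gap}_y\le2^{-\ell}$. Define
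$$Z(\epsilon):=1+\inf_{y\in\mathcal Y_\epsilon}\sum_{\ell\ge0}2^\ell N_\ell(y),\qquad d_z:=\inf\big\{d'>0:\ Z(\epsilon)=O(\epsilon^{-(d'+1)})\text{ as }\epsilon\to0\big\}.\tag{2}$$

For an optimal certificate $y^\star\in\mathcal Y_0$, call $\inf\{d'>0:N_\ell(y^\star)=O(2^{\ell d'})\}$ its *Lagrangian dimension*. Adding $\epsilon$ to its function $h$ gives a member of $\mathcal Y_\epsilon$ with $N_\ell=0$ whenever $2^{-\ell}<\epsilon$. Hence $d_z$ is at most the Lagrangian dimension, which is at most $d$.

For example, let $d_{\mathcal S}=0$. If $\operatorname{gap}_{y^\star}$ grows at least quadratically with the distance from a finite set, then $d_z\le d/2$. If it grows linearly, then $d_z=0$.

**Definition 2.3 (Nearby instances).** An instance $I'$ with mean reward $r'$ is *$\epsilon$-close* to $I$ if it has the same $P$ and $c$, and
$$\pi(|r'-r|)\le\tfrac12\big(\Delta(\pi)+\epsilon\big)\quad\text{for every feasible }\pi .$$

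Every optimal policy of $I$ is then $\epsilon$-optimal for $I'$ (Lemma A.1). Unprimed quantities, including certificates and $Z$, always refer to $I$.

## 3 Algorithm

ZoK keeps a partition of $\mathcal S\times\mathcal A$ into *active* cells. It also keeps a price vector $\lambda_t$ in $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1/b\}$. Let $\iota=(d+2)\log(8mT)$.

**Definition 3.1 (Splitting rule).** At first only $\mathcal S\times\mathcal A$ is active, with estimates $\hat r=0$ and $\hat c=0$. When an active cell $\zeta$ has been selected $n(\zeta)=\lceil\iota/\rho(\zeta)^2\rceil$ times, it is replaced by its $2^d$ children. Each child receives the averages of those $n(\zeta)$ outcomes as its estimates $\hat r,\hat c$. These estimates are never updated.

**Optimistic index.** The index of an active cell in round $t$ is
$$U_t(\zeta)=\hat r(\zeta)-\lambda_t\cdot\hat c(\zeta)+\frac{8L}{b}\rho(\zeta).$$

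**Price update.** Prices follow projected gradient ascent [Zinkevich, 2003]. With $\lambda_1=0$, $\alpha=1/(b\sqrt{mT})$ and $\Pi_\Lambda$ the Euclidean projection,
$$\lambda_{t+1}=\Pi_\Lambda\big(\lambda_t+\alpha(C_t-b\mathbf 1)\big).\tag{3}$$

> **Algorithm 1: Zooming with Knapsacks (ZoK)**
>
> **Input:** $T$, $b$, $m$, $L$.
>
> For $t=1,\dots,T$, as long as every resource has at least one unit left:
> 1. Observe $s_t$. Among the active cells whose context cell contains $s_t$, find a cell $\zeta_t$ of largest index.
> 2. If $U_t(\zeta_t)<0$, skip. Otherwise select $\zeta_t$, play any $a_t$ with $(s_t,a_t)\in\zeta_t$, and apply the splitting rule.
> 3. Update the prices by (3).

We write $\rho_t=\rho(\zeta_t)$ when a cell is selected, and $\rho_t=0$ otherwise. ZoK solves no linear program and does not need to know $d_z$.

## 4 Regret Analysis

We begin with the relation between the suboptimality of a policy and pointwise gaps. It is proved in Appendix A.

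**Lemma 4.1.** For every feasible policy $\pi$ and every certificate $y=(\lambda,h)$,
$$\Delta(\pi)+\operatorname{ex}(y)=\pi(\operatorname{gap}_y)+(P-\pi_{\mathcal S})(h)+\lambda\cdot(b\mathbf 1-\pi(c))\ \ge\ \pi(\operatorname{gap}_y).$$

The upper bound holds for every context distribution, and uniformly over nearby instances.

**Theorem 4.2.** Let $I$ be an instance, $\epsilon>0$ and $\eta\in(0,1]$. On every $L$-Lipschitz instance that is $\epsilon$-close to $I$, the regret of ZoK is at most
$$2\eta\epsilon T+\Big(\frac{128L}{b}\Big)^{d+2}\frac{\iota\,Z(\epsilon)}{\eta^{d+1}}+\frac{8\sqrt{mT}}{b}.\tag{4}$$
In particular, let $I$ satisfy Assumption 2.1. If $Z(\epsilon)=O(\epsilon^{-(d'+1)})$ for some $d'\ge0$, then the regret on $I$ is $O(T^{1-1/(d'+2)}\log T)$. Hence it is always at most $T^{1-1/(d_z+2)+o(1)}$.

*Proof sketch.* Step 1: Optimism and the price update bound the regret by a multiple of $\mathbb E\sum_t\rho_t$, plus $O(\sqrt T)$ (Lemma B.2).

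Step 2: For any $y\in\mathcal Y_\epsilon$, Lemma 4.1 bounds $\mathbb E\sum_t\operatorname{gap}_y(z_t)$ by twice the regret plus $3\epsilon T$ (Lemma A.1).

Step 3: Outside key cells, $\rho_t$ is a small fraction of the gap, so these rounds account for at most half of the regret plus $O(\eta\epsilon T)$. The key cells are counted by $Z(\epsilon)$, and each is split after $n(\zeta)$ selections (Lemma C.1). Appendix C has the full proof. ∎

The lower bound uses one more condition.

**Assumption 4.3 (Regularity).** We have $0<r<1$ everywhere, and $P$ has a density with values in $[\kappa,1/\kappa]$ for some $\kappa>0$. If $d_{\mathcal S}=0$, the second requirement is empty and we set $\kappa=1$.

*Remark (On the assumption).* The condition on $r$ leaves room to perturb Bernoulli rewards. The density condition is customary in nonparametric contextual bandits. Neither requires uniqueness or non-degeneracy of the primal or dual solutions.

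Let $\mathfrak R_{L'}(\epsilon,T)$ be the minimax regret over the $L'$-Lipschitz instances that are $\epsilon$-close to $I$. The algorithm may depend on $I$, $\epsilon$ and $T$. Knowing $I$ already provides an $\epsilon$-optimal policy, so the question is how long it takes before learning can improve on regret of order $\epsilon T$. The answer is governed exactly by $d_z$.

**Theorem 4.4.** Let $I$ satisfy Assumptions 2.1 and 4.3. If $d_{\mathcal S}=0$, let $L'>L$ be arbitrary. Otherwise let $L'\ge L_0$, where $L_0$ depends only on $L,d,m,b,\kappa$. For $d'>0$, put $T_\epsilon=\lceil\epsilon^{-(d'+2)}\rceil$.

(i) If $d'>d_z$, then $\mathfrak R_{L'}(\epsilon,T_\epsilon)=o(\epsilon T_\epsilon)$ as $\epsilon\to0$. ZoK attains this without knowing $I$ or $\epsilon$.

(ii) If $d'<d_z$, then there are $c_0>0$ and arbitrarily small $\epsilon$ such that
$$\mathfrak R_{L'}(\epsilon,T_\epsilon)\ \ge\ c_0\,\epsilon T_\epsilon\ \ge\ c_0\,T_\epsilon^{\,1-1/(d'+2)} .$$

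*Proof sketch.* Part (i) follows from (4). Part (ii) has three steps.

Step 1: We choose $\epsilon$ at which the number of small-gap cells grows sharply when the allowed excess is reduced by a constant factor (Lemma D.1). Many cells then have a small gap at the centroid price for the reduced excess, but a larger gap under some $y\in\mathcal Y_\epsilon$.

Step 2: We put bumps on a few of these cells at random. The small centroid gap makes the bumps raise the optimal value by $\Omega(\epsilon)$. The larger gap under $y$ keeps the instance $\epsilon$-close to $I$.

Step 3: By Lemma 4.1 applied to $y$, an algorithm with small regret visits these cells too rarely to find the bumps. Appendix E has the full proof. ∎

## 5 An Example

The infimum over $\mathcal Y_\epsilon$ in (2) can change the exponent as much as possible.

**Proposition 5.1.** For every $d\ge1$ there is a $1$-Lipschitz instance with no contexts, one resource and $b=1/2$ that has a unique optimal certificate, of Lagrangian dimension $d$, and has $d_z=0$. On it, ZoK has regret $O(\sqrt T\log^{d+1}T)$.

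*Proof.* For $a\in[0,1]^d$ let $x=\|a\|_\infty$, and put
$$u=|x-\tfrac14|-\tfrac14,\qquad v=\frac{x}{\log(e/x)}\wedge(\tfrac34-x)_+,\qquad c=\frac12+\frac u4,\qquad r=\frac12+\frac{u-v}8,$$
with $v=0$ at $x=0$. The function $v$ is $2$-Lipschitz, so $r$ and $c$ are $1$-Lipschitz. For $\lambda=(1+\theta)/2$ and $h=(1-\theta)/4+\epsilon$ we have
$$b\lambda+h=\tfrac12+\epsilon,\qquad h+\lambda c-r=\epsilon+(\theta u+v)/8 .$$

Taking $\theta=\epsilon=0$ shows $J^\star\le1/2$, and the action $a=0$ attains this value. Every optimal certificate has the above form with $\epsilon=0$. Nonnegativity of its gap forces $\theta\ge0$ at $x=1$, and $\theta\le0$ as $x\downarrow0$. So it is unique. Its gap vanishes on $\{x\ge3/4\}$, so its Lagrangian dimension is $d$.

Now let $\theta=1/(2\log(e/\epsilon))$, with $\epsilon$ so small that $\theta\le1/20$. Then $\theta u+v$ is at least

- $-\theta\epsilon$ for $x\le\epsilon$;
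- $\theta x$ for $\epsilon\le x\le1/4$, since there $u=-x$ and $v\ge2\theta x$;
- $\theta$ for $1/4\le x\le5/8$, since there $v\ge1/10$ and $u\ge-1/4$;
- $\theta/8$ for $x\ge5/8$, since there $u\ge1/8$.

Thus $y=(\lambda,h)\in\mathcal Y_\epsilon$ and $\operatorname{gap}_y\ge\epsilon/2+\theta x/64$. It follows that $N_\ell(y)\le(1+64/\theta)^d$, and that $N_\ell(y)=0$ when $2^\ell>2/\epsilon$. Hence $Z(\epsilon)=O(\epsilon^{-1}\log^d(1/\epsilon))$. Apply (4) with $\eta=1$ and $\epsilon=T^{-1/2}$. ∎

The actions with $x\ge3/4$ have zero Lagrangian gap but overspend, and no action of zero gap underspends to compensate. They can therefore be played only rarely. A slightly higher price reveals this at a very small excess.

## 6 Conclusion

Zooming extends to bandits with knapsacks, with or without contexts, and its exponent is determined by the best near-optimal dual solution at each accuracy. The characterization concerns the exponent of $T$ for fixed $b$, $m$, $L$ and $d$, and we have not optimized the dependence on these parameters. The lower bound concerns neighborhoods of an instance, along a sequence of horizons. With contexts it also uses a bounded density and a constant-factor slack in the Lipschitz constant. The upper bound needs neither.

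---

# Supplementary Material

**Organization of the Appendix.** Appendix A collects facts that do not depend on the algorithm. Appendix B bounds the regret of ZoK by the sizes of the selected cells, and Appendix C deduces Theorem 4.2. Appendix D finds the scales used in the lower bound, which is proved in Appendix E. Appendix F states the known results that we use.

## A General Results for Knapsack Instances

*Proof of Lemma 4.1.* We have $\pi(\operatorname{gap}_y)=\pi_{\mathcal S}(h)+\lambda\cdot\pi(c)-\pi(r)$. Hence both sides of the identity equal $b\|\lambda\|_1+P(h)-\pi(r)$. The inequality holds because $h\ge0$, $\pi_{\mathcal S}\le P$ and $\pi$ is feasible. ∎

**Lemma A.1.** Let $I'$ be $\epsilon$-close to $I$. Every optimal policy of $I$ is $\epsilon$-optimal for $I'$. Moreover, if an algorithm has regret $\mathcal R'$ on $I'$, then for every $y\in\mathcal Y_\epsilon$ its run on $I'$ satisfies
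$$\mathbb E\sum_t\operatorname{gap}_y(z_t)\le2\mathcal R'+3\epsilon T .$$

*Proof.* The two instances have the same feasible policies. Each of these has $\pi(r')\le\pi(r)+(\Delta(\pi)+\epsilon)/2\le J^\star+\epsilon/2$. An optimal policy of $I$ has $\pi(r')\ge J^\star-\epsilon/2$. This proves the first claim, and shows that $J^\star(r')\ge J^\star-\epsilon/2$.

For the occupation measure $\bar\pi$ of the run on $I'$ we therefore get
$$\mathcal R'/T=J^\star(r')-\bar\pi(r')\ge\Delta(\bar\pi)-\tfrac\epsilon2-\tfrac12\big(\Delta(\bar\pi)+\epsilon\big).$$
So $\Delta(\bar\pi)\le2\mathcal R'/T+2\epsilon$, and Lemma 4.1 finishes the proof. ∎

The next lemma removes the budgets from the question of whether a perturbation raises the optimal value. The policy $\nu$ in it need not be feasible.

**Lemma A.2 (Centroid price).** For every $\delta>0$ there is $\lambda^\circ\ge0$ with $D(\lambda^\circ)\le J^\star+\delta$ and the following property. Let $g$ be the gap function of $(\lambda^\circ,h_{\lambda^\circ})$. If $\psi\ge0$ is continuous and some policy $\nu$ satisfies
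$$\nu(\psi)\ge(m+1)\,\nu(g)+(m+2)\,\delta,$$
then $J^\star(r+\psi)\ge J^\star+\delta$.

*Proof.* The function $D$ is convex and continuous, and $D(\lambda)\ge b\|\lambda\|_1$. Hence $F=\{\lambda\ge0:D(\lambda)\le J^\star+\delta\}$ is compact and convex with nonempty interior. Let $\lambda^\circ$ be its centroid, and write $g_\lambda$ for the gap function of $(\lambda,h_\lambda)$.

Fix $\lambda\in F$. By Lemma F.1 there is $\lambda'\in F$ with $\lambda+m\lambda'=(m+1)\lambda^\circ$. Then
$$g_\lambda+mg_{\lambda'}=(m+1)g+w,\qquad\text{where } w:=h_\lambda+mh_{\lambda'}-(m+1)h_{\lambda^\circ}.$$
The function $w$ depends only on the context, and $w\ge0$ because $h_\lambda(s)$ is convex in $\lambda$. By (1),
$$P(w)=D(\lambda)+mD(\lambda')-(m+1)D(\lambda^\circ)\le(m+1)\delta .$$
Since $g_{\lambda'}\ge0$ and $\nu_{\mathcal S}\le P$, we obtain $\nu(g_\lambda)\le(m+1)(\nu(g)+\delta)$.

Let $h^\psi_\lambda$ and $D^\psi$ be defined with $r+\psi$ in place of $r$. The difference $h^\psi_\lambda(s)-h_\lambda(s)$ is nonnegative, and it is at least $\psi(s,a)-g_\lambda(s,a)$ for every $a$. So for $\lambda\in F$,
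$$D^\psi(\lambda)\ge D(\lambda)+\nu_{\mathcal S}(h^\psi_\lambda-h_\lambda)\ge J^\star+\nu(\psi)-\nu(g_\lambda)\ge J^\star+\delta .$$
For $\lambda\notin F$ we have $D^\psi(\lambda)\ge D(\lambda)>J^\star+\delta$. Now apply (1) to $r+\psi$. ∎

**Lemma A.3.** Let $f:\mathcal S\times\mathcal A\to[0,1]$ be continuous. For every algorithm, on every instance with context law $P$ and mean consumption $c$,
$$\mathbb E\Big(\sum_tf(z_t)-TJ^\star(f)\Big)_+\le2\sqrt T/b .$$

*Proof.* Let $\lambda$ attain the minimum in (1) for the reward $f$, and let $h$ be the corresponding function $h_\lambda$. Then $\|\lambda\|_1\le1/b$ and $0\le h\le1$. In every round, skipped or not, $f(z_t)\le h(s_t)+\lambda\cdot c(z_t)$. Since $\sum_tC_t\le bT\mathbf 1$,
$$\sum_tf(z_t)-TJ^\star(f)\le\sum_t\big[h(s_t)-P(h)+\lambda\cdot(c(z_t)-C_t)\big].$$
The right side is a sum of martingale differences bounded by $2/b$, so its $L^2$ norm is at most $2\sqrt T/b$. ∎

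Finally, we record a counting fact. For integers $\ell\ge j\ge0$, passing to ancestors $j$ levels up gives
$$\#\{\text{level-}\ell\text{ cells containing a point with }\operatorname{gap}_y\le2^{j-\ell}\}\le2^{jd}N_{\ell-j}(y).\tag{5}$$

## B Concentration and Optimism

In this appendix, $r$, $c$, $h_\lambda$, $D$ and $J^\star$ refer to the $L$-Lipschitz instance on which ZoK runs. Call an active cell $\zeta$ *accurate* if each of its $m+1$ estimates is within $4L\rho(\zeta)$ of the corresponding mean at every point of $\zeta$.

**Lemma B.1.** With probability at least $1-1/T$, every cell that is ever active is accurate.

*Proof.* The initial cell is accurate because $L\ge1$. A cell of level $\ell$ can be split only if $4^\ell\le T$, and there are at most $2T^{d/2}$ such cells.

Fix such a cell $\zeta$ and one of the $m+1$ coordinates. The noise terms at the successive selections of $\zeta$, padded with zeros, are martingale differences bounded by $1$. By Lemma F.2, the sum of the first $n(\zeta)$ of them exceeds $n(\zeta)\rho(\zeta)$ in absolute value with probability at most $2e^{-\iota/2}$. The union of these events has probability at most $4(m+1)T^{d/2}e^{-\iota/2}\le1/T$.

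Outside this union, the averages passed to a child $\zeta'$ of $\zeta$ are within $(1+L)\rho(\zeta)\le4L\rho(\zeta')$ of the means at every point of $\zeta$. ∎

**Lemma B.2.** The regret of ZoK is at most $\dfrac{16L}{b}\,\mathbb E\sum_t\rho_t+\dfrac{4\sqrt{mT}}b$.

*Proof.* Let $\sigma$ be the last round in which playing is allowed, with $\sigma=0$ if there is none. The event $\{t\le\sigma\}$ and the price $\lambda_t$ are determined before round $t$.

Since $1+\|\lambda_t\|_1\le2/b$, an accurate cell $\zeta$ satisfies
$$0\le U_t(\zeta)-\big(r(z)-\lambda_t\cdot c(z)\big)\le\frac{16L}b\rho(\zeta)\qquad\text{for all }z\in\zeta .$$
So if $t\le\sigma$ and all active cells are accurate, then
$$r(z_t)-\lambda_t\cdot c(z_t)+\frac{16L}b\rho_t\ge h_{\lambda_t}(s_t).$$
This includes skipped rounds, in which all relevant indices are negative and hence $h_{\lambda_t}(s_t)=0$. Without accuracy, the inequality fails by at most $2/b$.

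Add $b\|\lambda_t\|_1$ to both sides, sum over $t\le\sigma$ and take expectations. Write $v_t=C_t-b\mathbf 1$. Lemma B.1 and $D(\lambda_t)\ge J^\star$ give
$$\mathbb E\sum_{t\le\sigma}\Big[R_t-\lambda_t\cdot v_t+\frac{16L}b\rho_t\Big]\ge J^\star\,\mathbb E\sigma-\frac2b.\tag{6}$$

For $\lambda\in\Lambda$, the update (3) gives
$$\|\lambda_{t+1}-\lambda\|_2^2\le\|\lambda_t-\lambda\|_2^2+2\alpha(\lambda_t-\lambda)\cdot v_t+\alpha^2m .$$
Summing yields $\sum_{t\le\sigma}(\lambda-\lambda_t)\cdot v_t\le\sqrt{mT}/b$.

If $\sigma=T$, take $\lambda=0$. If $\sigma<T$, more than $bT-1$ units of some resource $i$ have been used, and we take $\lambda=e_i/b$. In both cases
$$\sum_{t\le\sigma}\lambda_t\cdot v_t\ge T-\sigma-\frac{1+\sqrt{mT}}b .$$
Insert this in (6) and use $J^\star\le1$. ∎

*Remark.* A learner that knows the instance can maximize $r-\lambda_t\cdot c$ exactly. The same proof then gives regret at most $4\sqrt{mT}/b$. So both theorems also hold when regret is measured against the best algorithm that knows the instance.

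## C Regret Upper Bound

**Lemma C.1 (Key cells).** For every certificate $y$ and integer $j\ge0$, every run of ZoK satisfies
$$\sum_t\rho_t\le2^{-j}\sum_t\operatorname{gap}_y(z_t)+2\iota\,2^{j(d+1)}\Big(1+\sum_{\ell}2^\ell N_\ell(y)\Big).$$

*Proof.* Call $\zeta$ a *key cell* if it contains a point with $\operatorname{gap}_y\le2^j\rho(\zeta)$. If the selected cell is not a key cell, then $\rho_t\le2^{-j}\operatorname{gap}_y(z_t)$.

A key cell of level $\ell$ is selected at most $n(\zeta)\le2\iota4^\ell$ times, so it contributes at most $2\iota2^\ell$ to $\sum_t\rho_t$. The levels $\ell<j$ contribute at most $2\iota\sum_{\ell<j}2^{\ell(d+1)}\le2\iota2^{j(d+1)}$ in total. By (5), each level $\ell\ge j$ contributes at most $2\iota2^{j(d+1)}\cdot2^{\ell-j}N_{\ell-j}(y)$. ∎

### C.1 Proof of Theorem 4.2

Let $\mathcal R'\ge0$ be the regret on the nearby instance, and let $y\in\mathcal Y_\epsilon$. Choose $j$ with $64L/(b\eta)\le2^j<128L/(b\eta)$. Lemmas B.2, C.1 and A.1 give
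$$\mathcal R'\le\frac\eta4\big(2\mathcal R'+3\epsilon T\big)+\frac{32L\iota}{b}\Big(\frac{128L}{b\eta}\Big)^{d+1}\Big(1+\sum_\ell2^\ell N_\ell(y)\Big)+\frac{4\sqrt{mT}}b .$$
The coefficient of $\mathcal R'$ on the right is at most $1/2$. Rearranging and taking the infimum over $y$ proves (4).

Every instance is $\epsilon$-close to itself. The remaining claims follow by taking $\eta=1$ and $\epsilon=T^{-1/(d'+2)}$. ∎

## D Properties of the Zooming Dimension

The lower bound works at a single level. Put
$$M_\ell(\epsilon)=\min_{y\in\mathcal Y_\epsilon}2^\ell N_\ell(y),\qquad M(\epsilon)=\max\Big\{1,\ \max_\ell M_\ell(\epsilon)\Big\}.$$
The minimum is attained because the values are integers. Both quantities are non-increasing in $\epsilon$, and $M_\ell(\epsilon)=0$ when $2^{-\ell}<\epsilon$.

**Lemma D.1.** Let $0<d''<d_z$ and $\Gamma\ge2$. There are arbitrarily small $\epsilon$ such that
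$$M(\epsilon/\Gamma)\ge\Gamma M(\epsilon)\qquad\text{and}\qquad M(\epsilon/\Gamma)\ge\epsilon^{-(d''+1)}.\tag{7}$$

*Proof.* We first compare $Z$ with $M$. Let $\epsilon=2^{-n}$, and let $y_\ell$ attain $M_\ell(\epsilon)$ for $0\le\ell\le n$. Average these certificates and add $\epsilon$ to the function $h$. The result $\bar y$ lies in $\mathcal Y_{2\epsilon}$, and
$$\operatorname{gap}_{\bar y}\ge\epsilon+\operatorname{gap}_{y_\ell}/(n+1)\qquad\text{for each }\ell\le n.$$

Choose $j$ with $n+1\le2^j<2n+2$. For $\ell>n$ we have $N_\ell(\bar y)=0$. For $j\le\ell\le n$, applying (5) to $y_{\ell-j}$ gives $2^\ell N_\ell(\bar y)\le2^{j(d+1)}M(\epsilon)$. The same bound is trivial for $\ell<j$. Hence
$$Z(2\epsilon)\le(2n+2)^{d+2}M(\epsilon).$$

If the sequence $\Gamma^{-i(d''+1)}M(\Gamma^{-i})$, $i\ge0$, were bounded, this inequality and monotonicity would give $d_z\le d''$. So it is unbounded, and infinitely many of its terms exceed all earlier ones. Its first term is at least $1$. For each such index $i\ge1$, the value $\epsilon=\Gamma^{-(i-1)}$ satisfies (7). ∎

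## E Proof of Theorem 4.4

**Part (i).** Pick $d''\in(d_z,d')$ and let $T=T_\epsilon$. Then
$$\frac{\iota Z(\epsilon)}{\epsilon T}=O\big(\epsilon^{d'-d''}\log(1/\epsilon)\big),\qquad\frac{\sqrt T}{\epsilon T}\le\epsilon^{d'/2}.$$
Apply (4) with $L'$ in place of $L$. Let $\epsilon\to0$ and then $\eta\to0$.

**Part (ii).** Steps 1–5 prove the claim for $L'\ge L_0$ and every $d_{\mathcal S}\ge0$. Step 6 allows any $L'>L$ when $d_{\mathcal S}=0$.

Pick $d''\in(d',d_z)$, and $r_0>0$ with $r_0\le r\le1-r_0$. Let $K$ be the least power of two with
$$K\ge7(m+1)L/b+2^{d+2}(m+2)/\kappa,$$
and set
$$\Gamma=2(2K)^{d+1},\qquad Q=\lceil600\,\Gamma/\kappa\rceil,\qquad L_0=L+4KQ .$$

Take a small $\epsilon$ satisfying (7), and let $T=T_\epsilon$. Let $\ell$ be a level with $M_\ell(\epsilon/\Gamma)=M(\epsilon/\Gamma)$. Put
$$\rho=2^{-\ell},\quad N=\rho\,M(\epsilon/\Gamma),\quad\delta=\frac{\kappa\epsilon}{3\Gamma},\quad k_0=\lfloor\delta\rho^{-d_{\mathcal S}-1}\rfloor,\quad k=\max\{1,k_0\}.$$
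We use four consequences of these definitions.

- Every certificate in $\mathcal Y_{\epsilon/\Gamma}$ has $N_\ell\ge N\ge1$.
- We have $\rho\ge\epsilon/\Gamma>\delta$, so $k_0$ is less than the number of level-$\ell$ context cells.
- We have $k\rho^{d_{\mathcal S}+1}\ge\delta/2$.
- Since $\rho^{-(d+1)}\ge M(\epsilon/\Gamma)\ge\epsilon^{-(d''+1)}$, we have $\rho\to0$ as $\epsilon\to0$.

In particular, we may assume $K\rho\le r_0/2$.

*Step 1: Candidate cells.* Let $\lambda^\circ$ and $g$ be given by Lemma A.2 for this $\delta$. Since $\|\lambda^\circ\|_1\le2/b$, the function $g$ is $6L/b$-Lipschitz. Let $2^j=2K$, so that $j\le\ell$, and let $y\in\mathcal Y_\epsilon$ attain $M_{\ell-j}(\epsilon)$. A level-$\ell$ cell is a *candidate* if

(a) it contains a point with $g\le\rho$, and

(b) $\operatorname{gap}_y>2K\rho$ throughout the cell.

By (a), $g\le7L\rho/b$ throughout a candidate. By (5) and (7), the number of level-$\ell$ cells that violate (b) is at most
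$$2^{jd}N_{\ell-j}(y)\le(2K)^{d+1}\rho\,M(\epsilon)\le N/2 .$$

Let $E$ be the union of any $k_0$ context cells of level $\ell$. The certificate $(\lambda^\circ,h_{\lambda^\circ}+2\rho\mathbb 1_E)$ has excess at most
$$\delta+2k_0\rho^{d_{\mathcal S}+1}/\kappa\le3\delta/\kappa=\epsilon/\Gamma,$$
and its gap exceeds $\rho$ over $E$. So at least $N$ cells that do not lie over $E$ satisfy (a), and at least $N/2$ of them are candidates.

Rank the context cells by their numbers of candidates, $u_1\ge u_2\ge\cdots$, and extend this sequence by zeros. We have shown that $\sum_{p>k_0}u_p\ge N/2$. For $i=1,\dots,k$, let $\mathcal K_i$ consist of the candidates over the context cells of rank congruent to $i$ modulo $k$.

If $k_0=0$, then $|\mathcal K_1|\ge N/2$. Otherwise $k=k_0$, and monotonicity gives
$$|\mathcal K_i|=\sum_{p\ge0}u_{pk+i}\ge\frac1k\sum_{p>k}u_p .$$
In both cases, different groups use different context cells, and
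$$|\mathcal K_i|\ge G:=\max\{1,\ N/(2k)\}.$$

*Step 2: A random nearby instance.* Cut each candidate into $Q$ equal slabs along the first action coordinate. For a slab $\beta$, put
$$\psi_\beta(z)=K\big(\rho\wedge4Q\operatorname{dist}(z,\mathbb R^d\setminus\beta)\big).$$
This function is $4KQ$-Lipschitz and vanishes outside $\beta$. It equals $K\rho$ on the *core* of $\beta$, by which we mean the concentric box with half the side lengths.

Independently for each $i$, draw a uniform slab $\beta_i$ from the cells of $\mathcal K_i$, and an independent fair bit $\omega_i$. Let
$$\psi=\sum_i\omega_i\psi_{\beta_i}=\max_i\omega_i\psi_{\beta_i}.$$
The instance $I_\psi$ has the same contexts and consumption laws as $I$. Its rewards are Bernoulli with mean $r+\psi$, and are conditionally independent of the consumptions.

This instance is $L_0$-Lipschitz. By (b), $\psi\le\operatorname{gap}_y/2$, so Lemma 4.1 shows that it is $\epsilon$-close to $I$. From now on, $\mathbb P$ and $\mathbb E$ cover both the draw of $\psi$ and the run on $I_\psi$.

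*Step 3: The optimal value rises.* With probability at least $1/2$ we have $\sum_i\omega_i\ge k/2$. In that case, define a policy $\nu$ as follows. If the context lies in the projection of the core of some $\beta_i$ with $\omega_i=1$, play the central action of $\beta_i$. Otherwise skip.

The total mass of $\nu$ is at least
$$\frac k2\,\kappa\Big(\frac\rho2\Big)^{d_{\mathcal S}}\ge\frac{\kappa\delta}{2^{d+2}\rho}.$$
Wherever $\nu$ plays, $\psi-(m+1)g\ge\big(K-7(m+1)L/b\big)\rho$. By the choice of $K$, Lemma A.2 applies. Thus
$$\mathbb P\big(J^\star(r+\psi)\ge J^\star+\delta\big)\ge1/2.\tag{8}$$

*Step 4: The learner gains little from the bumps.* Fix an algorithm. We may assume that its regret is at most $\epsilon T$ on every $I_\psi$, since otherwise we are done. Let $\Psi=\sum_t\psi(z_t)$. We show that for small $\epsilon$,
$$\mathbb P(\Psi>\delta T/2)\le1/5.\tag{9}$$

Let $V_i$ be the number of plays in the cells of $\mathcal K_i$, and $X_i$ the number of plays in $\beta_i$. Lemma A.1 and (b) give $\sum_i\mathbb EV_i\le5\epsilon T/(2K\rho)$. Given $\omega_i=0$, the run is independent of $\beta_i$. Hence
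$$x_i:=\mathbb E[X_i\mid\omega_i=0]=\frac{\mathbb E[V_i\mid\omega_i=0]}{Q|\mathcal K_i|}\le\frac{2\,\mathbb EV_i}{QG},\qquad\text{so}\qquad K\rho\sum_ix_i\le\frac{5\epsilon T}{QG}.\tag{10}$$

Fix all the slabs, and all the bits except $\omega_i$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the run for the two values of $\omega_i$. The two instances differ only in their rewards on $\beta_i$. There the means differ by at most $K\rho$ and lie in $[r_0,1-r_0/2]$. Lemma F.3 gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\chi\rho^2\,\mathbb E_0X_i,\qquad\text{where }\chi:=4K^2/r_0 .$$

Let $\tau=(1+\epsilon T/k)/\rho$. Apply Lemma F.4 to $X_i\wedge\tau$, average over the fixed variables, and use $\mathbb P(\omega_i=1)=1/2$. This gives
$$\mathbb E[\omega_i(X_i\wedge\tau)]\le(1+\chi\tau\rho^2)\,x_i .$$
By (7) and $T\le2\epsilon^{-(d'+2)}$,
$$\frac{\tau\rho^2}G\le\rho+\frac{2\epsilon T}{M(\epsilon/\Gamma)}\le\rho+4\epsilon^{d''-d'}\longrightarrow0 .$$
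So $(1+\chi\tau\rho^2)/G\le2$ for small $\epsilon$. Together with (10) and $Q\ge200\epsilon/\delta$, this yields
$$K\rho\sum_i\mathbb E[\omega_i(X_i\wedge\tau)]\le\frac{1+\chi\tau\rho^2}{G}\cdot\frac{5\epsilon T}Q\le\frac{\delta T}{20}.\tag{11}$$

We have $\Psi\le K\rho\sum_i\omega_iX_i$, so it remains to remove the truncation.

**Case 1: $k_0=0$.** Here $k=1$ and $K\rho\tau>\delta T/2$. So $\Psi>\delta T/2$ implies $K\rho\,\omega_1(X_1\wedge\tau)>\delta T/2$. Markov's inequality and (11) give (9).

**Case 2: $k_0\ge1$.** Here $k\rho^{d_{\mathcal S}+1}\le\delta$. We have $X_i\le Y_i$, where $Y_i$ counts the rounds whose context lies in the context cell of $\beta_i$. Given the slabs, $Y_i$ is binomial with mean
$$\mu_i\le T\rho^{d_{\mathcal S}}/\kappa\le\delta T/(\kappa k\rho)\le\tau/2 .$$
Therefore
$$(Y_i-\tau)_+\le\frac{(Y_i-\mu_i)^2}{4(\tau-\mu_i)}\le\frac\rho2(Y_i-\mu_i)^2 .$$
The conditional variance of $Y_i$ is at most $\mu_i$. So for small $\epsilon$,
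$$K\rho\sum_i\mathbb E(X_i-\tau)_+\le\frac{K\rho\,\delta T}{2\kappa}\le\frac{\delta T}{20}.$$
With (11), this gives $\mathbb E\Psi\le\delta T/10$, and Markov's inequality gives (9).

*Step 5: Regret.* Put
$$S=TJ^\star-\sum_tr(z_t),\qquad S'=TJ^\star(r+\psi)-\sum_t(r+\psi)(z_t).$$
Then $\mathbb ES'$ is the regret on $I_\psi$, averaged over $\psi$. By (8) and (9), there is an event $\mathcal E$ of probability at least $3/10$ on which $S'\ge S+\delta T/2$. Hence
$$S'\ge\tfrac12\delta T\,\mathbb 1_{\mathcal E}-S_--S'_- .$$
Apply Lemma A.3, conditionally on $\psi$, to $f=r$ and to $f=r+\psi$. Since $\epsilon\sqrt T\ge\epsilon^{-d'/2}\to\infty$, for small $\epsilon$ we get
$$\mathbb ES'\ge\frac{3\delta T}{20}-\frac{4\sqrt T}b\ge\frac{\delta T}8=\frac{\kappa}{24\Gamma}\,\epsilon T .$$
This proves (ii) for $L'\ge L_0$, with $c_0=\kappa/(24\Gamma)$.

*Step 6: Arbitrary slack without contexts.* Let $d_{\mathcal S}=0$ and $\gamma=L'-L>0$. In place of the slabs, use the wider bumps
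$$\psi_\zeta=\big(K\rho-\gamma\operatorname{dist}(\cdot,\zeta)\big)_+,$$
one for each level-$\ell$ cell $\zeta$. Each level-$\ell$ cell meets at most $H=(2\lceil K/\gamma\rceil+1)^d$ of the sets $\{\psi_\zeta>0\}$.

Set $\Gamma=2H(2K)^{d+1}$, and require the inequality in (b) throughout $\{\psi_\zeta>0\}$. Again at most $N/2$ cells violate it. Now $k_0=0$, so there is one group, of at least $N/2$ candidates. Also
$$G\ge N/2\ge\epsilon^{-d''}/(2\Gamma)\to\infty,$$
because $\rho\ge\epsilon/\Gamma$.

Let $\psi=\omega_1\psi_\zeta$ for a uniform candidate $\zeta$. The resulting instance is $L'$-Lipschitz and $\epsilon$-close to $I$. Step 3 holds with $\nu$ a unit mass at a point of $\zeta$.

In Step 4, let $X_1$ count the plays in $\{\psi_\zeta>0\}$, and let $V_1$ count the plays in the union of these sets over all candidates. Then the inequalities in (10) hold with $1/Q$ replaced by $H$. Since now $(1+\chi\tau\rho^2)/G\to0$, the bound $\delta T/20$ in (11) still holds for small $\epsilon$. Case 1 and Step 5 are unchanged. ∎

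## F Useful Results

**Lemma F.1 (Minkowski–Radon; see Bonnesen and Fenchel [1987]).** Let $F\subset\mathbb R^m$ be compact and convex, with nonempty interior and centroid $x^\circ$. Then $x^\circ-(x-x^\circ)/m\in F$ for every $x\in F$.

**Lemma F.2 (Azuma–Hoeffding).** A sum of $n$ martingale differences bounded by $1$ exceeds $x>0$ in absolute value with probability at most $2e^{-x^2/(2n)}$.

**Lemma F.3 (Divergence decomposition; see Lattimore and Szepesvári [2020, Chapters 14–15]).** Suppose two instances differ only in their rewards. Suppose these are Bernoulli with means $p$ and $q$, conditionally independent of the consumptions. The laws $\mathbb P_0,\mathbb P_1$ of the runs of any algorithm satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathbb E_0\sum_{t\text{ played}}\frac{(p(z_t)-q(z_t))^2}{q(z_t)(1-q(z_t))}.$$

**Lemma F.4 (Multiplicative change of measure; compare Foster et al. [2021]).** If $0\le f\le\tau$, then
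$$\mathbb E_1f\le2\,\mathbb E_0f+2\tau\,\mathrm{KL}(\mathbb P_0\|\mathbb P_1).$$

*Proof.* Densities with respect to a common measure satisfy $p_1\le2p_0+2(\sqrt{p_1}-\sqrt{p_0})^2$. Multiply by $f$, integrate, and use $\int(\sqrt{p_1}-\sqrt{p_0})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$. ∎
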